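# The asymptotic size of the Cauchy-based test for stochastic dominance of pooled risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex combination of i.i.d. risks with infinite mean can stochastically dominate a single risk. Lando and Oliveira (2026) proposed a test of this relation with critical values taken from the Cauchy distribution, which they expected to be least favourable. They left open the behaviour of the test on the boundary of the null hypothesis. We show that the Cauchy distribution is not least favourable for any convex combination of two or more risks. As the nominal level $\alpha$ tends to zero, the asymptotic size over continuous null distributions is $\alpha^{\kappa+o(1)}$, where $\kappa\le 4e\log 2/\pi^2\approx0.764$ whatever the weights. This constant is best possible, and $\kappa=9/16$ for the mean of two risks. At any fixed level below $1/2$, the size tends to one as a pool of two risks becomes unbalanced. For the mean of sufficiently many risks, the nominal 5% test has size at least 9%. The counterexamples are nonnegative and have densities.

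## 1 Introduction

Pooling independent losses need not reduce risk when the mean is infinite. Chen, Embrechts and Wang (2025) proved that, for i.i.d. Pareto losses with infinite mean,

$$\theta_1X_1+\cdots+\theta_sX_s\ge_{st}X \tag{1}$$

for all positive weights with unit sum. Larger classes with this property were found by Arab et al. (2025) and Müller (2025). Vincent (2025) gave conditions adapted to a given weight vector.

Lando and Oliveira (2026) turned (1), and more general comparisons, into a testable hypothesis. They calibrate a Kolmogorov–Smirnov statistic either by the bootstrap or, much faster, by simulation from the Cauchy distribution, for which (1) is an equality in law. They treat the Cauchy case and the case of strict dominance, and leave the rest of the null hypothesis open (see the discussion following their Proposition 16).

There is some reason to expect the Cauchy law to be extremal. Liu and Mao (2026) show that the Cauchy process is the only nontrivial symmetric Lévy process without Gaussian part that satisfies (1) for all weights and all times. A test, however, concerns one weight vector, and its null hypothesis is much larger. For example, the classical symmetric semistable laws of index one and span $s$ also give equality for the mean of $s$ risks (Sato, 1999). These laws show that the boundary is not negligible, but they do not tell us whether the test keeps its level.

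We prove that, for every weight vector, it fails to keep all sufficiently small levels, and we measure the failure. Section 2 reduces the question to a Gaussian process on the set where the two distribution functions touch. Section 3 constructs null distributions with prescribed contact points. The first family is a variant of the St. Petersburg lottery, whose behaviour under pooling was studied by Csörgő and Simons (2006) and Vincent (2025). Section 4 compares the largest variance at a contact point with the largest variance in the Cauchy case. The main results, Theorems 8 and 10, are in Section 5. Proofs are collected in the Appendix.

## 2 Notation and preliminaries

Throughout, $\theta=(\theta_1,\dots,\theta_s)$ has $s\ge2$ positive coordinates with unit sum, and $\theta^{(s)}=(1/s,\dots,1/s)$. Let $X,X_1,X_2,\dots$ be i.i.d. with distribution function (CDF) $F$. We write $F_\theta$ for the CDF of $\sum_j\theta_jX_j$, and $F_{\theta_{-j}}$ for the CDF of this sum without its $j$-th term. The null hypothesis is

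$$\mathcal H_0=\{F\text{ continuous}:\ F_\theta\le F\}.$$

The standard Cauchy and normal CDFs are $\mathcal C$ and $\Phi$, and $\overline\Phi=1-\Phi$. We put

$$\sigma_*^2=\frac{2\log2}{\pi^2},\qquad \kappa_*=2e\sigma_*^2=0.7636\ldots$$

Given the empirical CDF $\mathbb F_n$ of $n$ observations, the statistic is

$$T_n=\sup_x\{(\mathbb F_n)_\theta(x)-\mathbb F_n(x)\}.$$

Lando and Oliveira write it with a sup-norm, but their proofs use this one-sided version. The two-sided version would reject every $F$ with $F_\theta\ne F$ with probability tending to one. For $\alpha\in(0,1/2)$, the *Cauchy-based test* rejects when $\sqrt nT_n\ge c_{\alpha,n}$, the $(1-\alpha)$-quantile of $\sqrt nT_n$ under $F=\mathcal C$.

Let $\mathbb B$ be a Brownian bridge, let $\mathbb B_F=\mathbb B\circ F$, and define

$$G_F(x)=\sum_{j=1}^s\int\mathbb B_F\Big(\frac{x-t}{\theta_j}\Big)\,dF_{\theta_{-j}}(t)-\mathbb B_F(x). \tag{2}$$

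This centred Gaussian process has the same covariance as the variables $f_x(X)$, where

$$f_x(u)=\sum_{j=1}^sF_{\theta_{-j}}(x-\theta_ju)-\mathbb I_{\{u\le x\}}.$$

A *contact point* is an $x\in[-\infty,\infty]$ with $F_\theta(x)=F(x)$. Let $M_F\ge0$ be the maximum of $G_F$ over the contact points, and put

$$S_\theta(c)=\sup_{F\in\mathcal H_0}P(M_F>c).$$

Let $v(\theta)$ be the supremum of $\operatorname{Var}G_F(x)$ over all $F\in\mathcal H_0$ and all contact points $x$ of $F$. Let $v_{\mathcal C}(\theta)=\sup_x\operatorname{Var}G_{\mathcal C}(x)$.

The next statement combines Theorem 12 of Lando and Oliveira with the usual contact-set argument (Linton et al., 2010) and Gaussian concentration.

**Proposition 1.**

1. If $F\in\mathcal H_0$, then $\sqrt nT_n\to_dM_F$. The rejection probability converges to $P(M_F>c_\alpha)$, where $c_\alpha>0$ is the $(1-\alpha)$-quantile of $M_{\mathcal C}$.
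2. For $c>0$, $S_\theta(c)\ge\overline\Phi(c/\sqrt{v(\theta)})$. As $c\to\infty$,
$$\log S_\theta(c)\sim-\frac{c^2}{2v(\theta)},\qquad \log P(M_{\mathcal C}>c)\sim-\frac{c^2}{2v_{\mathcal C}(\theta)}.$$

We call $A_\theta(\alpha)=S_\theta(c_\alpha)$ the *asymptotic size*. Here $F$ is held fixed while $n\to\infty$, so lower bounds on $A_\theta$ also apply to the uniform asymptotic size.

## 3 Distributions on the boundary of the null hypothesis

The first construction works for arbitrary weights and gives contact on whole intervals.

**Proposition 2.** Let $0<P_0<\dots<P_K<1$ and $a_k=P_k-P_{k-1}$. Assume that

$$P_k^s-a_k^s=P_{k-1},\qquad k=1,\dots,K. \tag{3}$$

For every $\theta$ with $s$ coordinates there is a nonnegative, absolutely continuous $X$ with $F\in\mathcal H_0$ and the following properties. Its support consists of $K+2$ ordered intervals, called levels $0,\dots,K+1$, and $P(\text{level}\le k)=P_k$ for $k\le K$. For each $k=1,\dots,K$ there is a nondegenerate interval of contact points $x$ at which

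$$f_x(X)=\begin{cases}sP_k^{s-1}-1,&\text{level}<k,\\ s(P_k^{s-1}-a_k^{s-1}),&\text{level}=k,\\ 0,&\text{level}>k.\end{cases} \tag{4}$$

**Example 3.** For $s=2$, condition (3) reads $a_k=1-P_k$, so the probabilities halve as in the St. Petersburg lottery. Take $P_k=1-2^{-k}/3$. After centring, (4) becomes

$$P_{k-1}\big(\mathbb I_{\{\text{level}=k\}}-\mathbb I_{\{\text{level}>k\}}\big).$$

These variables are orthogonal. Hence the values of $G_F$ on the $K$ contact intervals are independent, with variances $P_{k-1}^2(1-P_{k-1})$ that do not depend on $\theta$. The first variance is $4/27$.

For large, equally weighted pools, a second construction makes the limit process resemble a damped Brownian motion at the contact points.

**Proposition 4.** Let $W$ be a standard Brownian motion. For every $c>0$,

$$\liminf_{s\to\infty}S_{\theta^{(s)}}(c\sqrt s)\ge P\Big(\sup_{t>0}e^{-t}W(t)>c\Big).$$

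This remains true if only nonnegative, absolutely continuous risks are allowed.

## 4 The variance at contact points

### 4.1 The Cauchy case

**Proposition 5.**

1. For every $\theta$, $v_{\mathcal C}(\theta)\le\sigma_*^2(s-1)$.
2. If $s=2$, then $v_{\mathcal C}(\theta)\le1/12$, with equality for $\theta^{(2)}$.
3. As $s\to\infty$, $v_{\mathcal C}(\theta^{(s)})=\operatorname{Var}G_{\mathcal C}(0)\sim\sigma_*^2s$.

### 4.2 The worst case

**Proposition 6.**

1. If $s=2$, then $v(\theta)=4/27$ for every $\theta$.
2. If $s\ge3$, then $v(\theta)\ge(s-1)/(2e)$ for every $\theta$.
3. As $s\to\infty$, $v(\theta)\sim s/(2e)$, uniformly in $\theta$.

The upper bound in assertion 3 rests on the following inequality.

**Lemma 7.** If $Z$ is infinitely divisible with mean zero and finite variance, then $EZ_+\le\sqrt{\operatorname{Var}(Z)/(2e)}$.

We do not claim this constant as new. Li and Prokhorov (2024, Section 4) state a sharp bound for finite i.i.d. sums, of which Lemma 7 is the limit. We give a separate proof, by a different method, so that our results do not depend on theirs.

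## 5 The size of the Cauchy-based test

### 5.1 Small levels

**Theorem 8.** Let $\kappa(\theta)=v_{\mathcal C}(\theta)/v(\theta)$. For every fixed $\theta$,

$$A_\theta(\alpha)=\alpha^{\kappa(\theta)+o(1)}\qquad\text{as }\alpha\to0.$$

Moreover:

1. $\kappa(\theta)\le\kappa_*$ for every $\theta$. In particular, $A_\theta(\alpha)/\alpha\to\infty$.
2. $\kappa(\theta^{(s)})\to\kappa_*$ as $s\to\infty$, so this bound cannot be improved.
3. If $s=2$, then $\kappa(\theta)\le9/16$, with equality for the sample mean.

The same exponent determines the cost of repairing the test with a critical value that does not depend on the data.

**Corollary 9.** Let $c_\alpha^*=\inf\{c>0:S_\theta(c)\le\alpha\}$. Then $c_\alpha^*/c_\alpha\to\kappa(\theta)^{-1/2}$ as $\alpha\to0$. The limit exceeds $1.144$ for every $\theta$, and equals $4/3$ for the mean of two risks.

### 5.2 Fixed levels

**Theorem 10.** Fix $\alpha\in(0,1/2)$.

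1. As $\varepsilon\to0$, $A_{(1-\varepsilon,\varepsilon)}(\alpha)\to1$.
2. If $s\to\infty$ and $\sum_j\sqrt{\theta_j}=o(\sqrt s)$, then $\liminf A_\theta(\alpha)\ge1/2$. This includes weights proportional to $1/j$.
3. If $\alpha\le0.1$, then $\liminf_sA_{\theta^{(s)}}(\alpha)>4\alpha/3$. Moreover, $\liminf_sA_{\theta^{(s)}}(0.05)>0.09$.

**Remark 11.** Our counterexamples depend on the weights and lie in the part of the null hypothesis that Lando and Oliveira left open. They do not affect the bootstrap test. We have not determined $v(\theta)$ exactly for a fixed $s\ge3$. For a given small pool, Theorem 8 establishes over-rejection at all sufficiently small levels, but not at a specified level such as 5%.

## Appendix A. Proofs

### Proof of Proposition 1

By almost sure representation, assume that $\sqrt n(\mathbb F_n-F)\to\mathbb B_F$ uniformly. Replace $\mathbb F_n$ by $F$ in $(\mathbb F_n)_\theta$ one factor at a time. This writes $\sqrt n((\mathbb F_n)_\theta-F_\theta)$ as a sum of $s$ terms. The $j$-th is the convolution of $\sqrt n(\mathbb F_n-F)(\cdot/\theta_j)$ with a law converging weakly to $F_{\theta_{-j}}$.

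Since $\mathbb B_F$ is continuous and vanishes at $\pm\infty$, each term converges uniformly to the corresponding term of (2). Thus

$$\sqrt nT_n=\sup_x\{G_F(x)-\sqrt n(F-F_\theta)(x)\}+o(1),$$

which tends to $M_F$ by continuity and compactness of $[-\infty,\infty]$.

We have $\|G_F\|_\infty\le(s+1)\|\mathbb B\|_\infty$, so the CDF of $M_F$ is positive on $(0,\infty)$. It is log-concave, because Gaussian measures are, and hence continuous there. For $F=\mathcal C$ the function $f_x$ has a jump, so $\operatorname{Var}G_{\mathcal C}(x)>0$. The CDF of $M_{\mathcal C}$ is then at most $1/2$ at zero and everywhere below one. By log-concavity it is strictly increasing on $(0,\infty)$. Therefore $c_{\alpha,n}\to c_\alpha>0$, and assertion 1 follows.

For assertion 2, single contact points give the lower bounds. Since $EM_F\le s+1$, the Borell–Sudakov–Tsirelson inequality (Azaïs and Wschebor, 2009, Chapter 2) gives

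$$P(M_F>c)\le\exp\{-(c-s-1)^2/(2v(\theta))\},\qquad c>s+1.$$

For $F=\mathcal C$ the same holds with $v_{\mathcal C}(\theta)$. ∎

### Proof of Proposition 2

Put $P_{-1}=0$, $a_0=P_0$, $\mu=\min_j\theta_j$ and $L=4/\mu$. Choose $\gamma>0$ so small that

$$\mu^\gamma\ge\max\{P_K,\,1/(1+P_K)\}.$$

Let $U$ be uniform on $(0,1)$ and independent of the level. On level $k\le K$, chosen with probability $a_k$, put $X=L^k+U^{1/\gamma}$. On level $K+1$ put $X=L^{K+1}U^{-1/\gamma}$.

Fix $k\le K$. If some $X_j$ has level above $k$, the weighted sum is at least $4L^k>L^k+1$. If all levels are at most $k$ and one is smaller, the sum is at most $L^k+1-\mu(L-1)<L^k-1$. Hence, for $|y|\le1$, condition (3) gives

$$F_\theta(L^k+y)=P_{k-1}+a_k^s\,P\Big(\sum_j\theta_jU_j^{1/\gamma}\le y\Big)\le P_{k-1}+a_k^s(y_+/\mu)^\gamma\le F(L^k+y),$$

because $F(L^k+y)=P_{k-1}+a_ky_+^\gamma$. Equality holds for $y\in[-1,0]$. Conditioning on one summand gives (4) at these points.

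Between consecutive intervals $[L^k-1,L^k+1]$, the function $F$ is constant and there is contact at the right endpoint. So $F_\theta\le F$ there as well. Both CDFs vanish on $(-\infty,1]$.

Finally, let $x\ge L^K+1$ and $z=P(X>x)\le1-P_K$. Then $P(\mu X>x)\ge\mu^\gamma z$. Using two summands only,

$$1-F_\theta(x)\ge1-(1-\mu^\gamma z)^2\ge\mu^\gamma(1+P_K)z\ge z.\qquad∎$$

### Proof of Proposition 4

Fix $t_1>\dots>t_K>t_{K+1}=0$. By continuity of $W$, it suffices to prove the bound with $\max_{k\le K}e^{-t_k}W(t_k)$ in place of the supremum.

*Construction.* Let $Q$ be a product of disjoint, nondegenerate closed subintervals of $(0,1)$ centred at $e^{-t_1},\dots,e^{-t_K}$. We take a large odd integer $L$, and then $s$ large depending on $L$. For $(P_1,\dots,P_K)\in Q$ put $P_{K+1}=1-t_1/s$. Let $F$ be the mixture of:

- (i) the uniform law on $[-D-1,-D]$, with mass $P_1$;
- (ii) the uniform laws on $[L^k,L^k+s^{-2}]$, with masses $P_{k+1}-P_k$, for $k\le K$;
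- (iii) the uniform laws on $[2sL^k,2sL^k+1]$, with masses $(t_k-t_{k+1})/s$, for $k<K$;
- (iv) the law of $s^3U^{-2}$, with mass $t_K/s$.

Choose $D$ so that (i) and (ii) together contribute zero to the mean. For large $L$ we have $D\ge2$, and $D$ is bounded uniformly in $s$ and on $Q$. The density of $F$ is at most $s^2$.

Write $X=X'+X''$, where $X''$ equals $0$ on (i) and (ii), $2sL^k$ on the $k$-th part of (iii), and $X$ on (iv). Then $X'$ is uniformly bounded with mean $O(1/s)$. By Hoeffding's inequality, a sum of $s$ or $s-1$ copies of $X'$ lies in $[-s/4,s/4]$ except with exponentially small probability.

The corresponding sum of copies of $X''/s$ is an even integer or is at least $s^2$. Its law does not depend on the point of $Q$, and converges on $[0,\infty]$ to that of

$$Z=\sum_{k<K}2L^kN_k+\infty\cdot N_K.$$

Here the $N_k$ are independent Poisson variables with means $t_k-t_{k+1}$, and $\infty\cdot0=0$.

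*Contact.* As $L^k$ is odd, $F_\theta(L^k)\to P(Z\le L^k)$ uniformly on $Q$. This limit tends to $e^{-t_k}$ as $L\to\infty$. Thus, for large $L$ and then large $s$, the continuous map $(P_k)\mapsto(F_\theta(L^k))$ sends $Q$ into itself. By Brouwer's theorem we may choose $(P_k)$ so that

$$F_\theta(L^k)=P_k=F(L^k),\qquad k\le K.$$

*Dominance.* Both CDFs vanish below $-D-1$. On $[-D-1,-D]$ the density of the mean is at most

$$s^3P(X_1+\dots+X_{s-1}\le3-2s),$$

which is exponentially small. The density of $F$ there is $P_1$, so $F_\theta\le F$ on this interval.

Next, distinguish whether or not some summand comes from (i). This bounds the density of the mean everywhere by $s+s^3(1-P_1)^s$. On each interval in (ii), $F$ has the larger density $s^2(P_{k+1}-P_k)$ and there is contact at the left endpoint. In the gaps below $L^K$, $F$ is constant with contact at the right endpoint. So $F_\theta\le F$ up to $L^K+s^{-2}$.

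For larger $x$, the mean exceeds $x$ whenever a summand from (iv) exceeds $s(D+2)x$. Hence

$$1-F_\theta(x)\ge c_0\min(1,s/\sqrt x),$$

with $c_0>0$ independent of $s$ and $x$. On the other hand, $1-F(x)$ is at most $t_1/s$ for $x\le s^3$, and equals $t_K\sqrt{s/x}$ for $x\ge s^3$. Thus $F\in\mathcal H_0$ for large $s$.

*Covariance.* We have $f_{L^k}(u)=sg_k(u)-\mathbb I_{\{u\le L^k\}}$, where $g_k(u)=P(X_1+\dots+X_{s-1}\le sL^k-u)$. On (i) and (ii), $g_k$ is constant up to an exponentially small error and tends to $P(Z\le L^k)$. On the $j$-th part of (iii) it tends to $P(Z+2L^j\le L^k)$. On (iv) it vanishes. Therefore, as $s\to\infty$,

$$s^{-1}\operatorname{Cov}\big(G_F(L^k),G_F(L^l)\big)\to\sum_{j=1}^K(t_j-t_{j+1})\Delta_{jk}\Delta_{jl},$$

where $\Delta_{jk}=P(L^k-2L^j<Z\le L^k)$.

As $L\to\infty$, $\Delta_{jk}\to e^{-t_k}\mathbb I_{\{j\ge k\}}$. The sum then tends to $e^{-t_k-t_l}\min(t_k,t_l)$, the covariance of $(e^{-t_k}W(t_k))$. The portmanteau theorem gives the bound. A translation makes $X$ nonnegative without changing $T_n$. ∎

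### Proof of Proposition 5

For a weight $\vartheta\in(0,1)$ put $g_{\vartheta,x}(u)=\mathcal C((x-\vartheta u)/(1-\vartheta))$, and let $g_{1,x}(u)=\mathbb I_{\{u\le x\}}$. Under $F=\mathcal C$,

$$f_x=\sum_j(g_{\theta_j,x}-\theta_jg_{1,x}). \tag{5}$$

Set $\zeta=(u-i)/(u+i)$, $\omega=(x+i)/(x-i)$ and $w=1-\vartheta+\vartheta\omega$. Then

$$\vartheta u-x+i(1-\vartheta)=(i-x)\frac{1-w\zeta}{1-\zeta}.$$

Taking arguments, we obtain in $L^2(d\mathcal C)$

$$g_{\vartheta,x}(u)=\mathcal C(x)+\frac1\pi\operatorname{Im}\sum_{k\ge1}\frac{1-w^k}k\zeta^k. \tag{6}$$

Under the Cauchy law, $\zeta$ is uniform on the unit circle. With $\operatorname{Li}_2(z)=\sum_kz^k/k^2$, it follows that

$$V_\vartheta:=2\pi^2\operatorname{Var}g_{\vartheta,x}=\frac{\pi^2}6-2\operatorname{Re}\operatorname{Li}_2(w)+\operatorname{Li}_2(|w|^2),$$

$$D:=2\pi^2\operatorname{Var}(g_{\vartheta,x}-\vartheta g_{1,x})=\sum_{k\ge1}\frac{|1-\vartheta+\vartheta\omega^k-w^k|^2}{k^2}.$$

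Expanding the square and using $\bar w\omega=\vartheta+(1-\vartheta)\omega$ gives

$$D=(1-\vartheta)V_\vartheta+\vartheta V_{1-\vartheta}-\vartheta(1-\vartheta)V_1.$$

*The maximum is at $x=0$.* These quantities are even in $x$. For $x>0$ let $\delta=\arctan x$ and $t=\pi-2\delta$. Then

$$\omega=e^{it},\qquad 1-w=2\vartheta e^{-i\delta}\cos\delta,\qquad 1-|w|^2=4\vartheta(1-\vartheta)\cos^2\delta.$$

Put $y=2(1-\vartheta)\cos\delta$. From $\operatorname{Li}_2'(z)=-\log(1-z)/z$ we find

$$\partial_tV_\vartheta=\frac{2\vartheta}{|w|^2}\big[y\sin\delta\,\log y+\delta(1-y\cos\delta)\big]\ge0. \tag{7}$$

The sign follows from $y\log y\ge y-1$ and $\delta\cos\delta\le\sin\delta\le\delta$.

Let $\beta=(1-2\vartheta)^2$ and $H=-\vartheta\log\vartheta-(1-\vartheta)\log(1-\vartheta)$. Then (7) gives

$$\frac{|w|^2\,\partial_tD}{2\vartheta(1-\vartheta)}=\sin\delta\cos\delta\,\big[(\delta\tan\delta+2\log\cos\delta)+(2\log2-2H-\beta\delta\cot\delta)\big].$$

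The first parenthesis vanishes at zero and has derivative $\delta\sec^2\delta-\tan\delta\ge0$. The second is nonnegative by Pinsker's inequality $2(\log2-H)\ge\beta$. So $D$ is largest at $x=0$.

*The value at $x=0$.* Here $\omega=-1$ and $w^2=\beta$. Separating odd and even $k$,

$$D=D_0(\beta):=\frac{\pi^2}{24}+\frac{\pi^2}8\beta-2\sum_{j\ge1}\Big(\frac1{(2j-1)^2}-\frac1{(2j)^2}\Big)\beta^j.$$

This function is concave on $[0,1]$, with $D_0'(0)=\pi^2/8-3/2<0$, $D_0(1)=0$ and $D_0'(1)=-\log2$. Hence

$$\operatorname{Var}(g_{\vartheta,x}-\vartheta g_{1,x})\le\min\{1/48,\ \sigma_*^2\vartheta(1-\vartheta)\}.$$

The upper bounds follow from (5), the triangle inequality and $\big(\sum_j\sqrt{\theta_j(1-\theta_j)}\big)^2\le s-1$. For equal weights,

$$v_{\mathcal C}(\theta^{(s)})=\frac{s^2}{2\pi^2}D_0\big((1-2/s)^2\big),$$

which gives the remaining claims. ∎

### Proof of Proposition 6

*Assertion 1.* Example 3 gives $v(\theta)\ge4/27$. Conversely, let $x$ be a contact point and $p=F(x)=1-q$. If $pq=0$, then $f_x(X)$ is constant, so assume $pq>0$.

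Let $Y$ and $Y'$ be independent, with the laws of $X$ given $X\le x$ and given $X>x$. Put

$$k=\mathbb I_{\{\theta_1Y+\theta_2Y'\le x\}}+\mathbb I_{\{\theta_2Y+\theta_1Y'\le x\}}-1\in[-1,1].$$

Then $F_\theta(x)=p+pq\,Ek$, so $Ek=0$. Hence $k_1=E(k\mid Y)$ and $k_2=E(k\mid Y')$ are orthogonal, and $Ek_1^2+Ek_2^2\le Ek^2\le1$. Since $f_x(Y)=p+qk_1$ and $f_x(Y')=p+pk_2$,

$$\operatorname{Var}f_x(X)=pq^2Ek_1^2+qp^2Ek_2^2\le\max(pq^2,qp^2)\le\frac4{27}.$$

*Assertion 2.* Apply Proposition 2 with $K=1$, $P_0=p$ and $P_1=t=p+a$. For $s=3$, take $p=5/8$ and $a=(\sqrt{77}-5)/16$. Then $p^2+3pa+3a^2=1$, which is (3). The variance of (4) is $0.3712\ldots>1/e$.

For $s\ge4$, take $t=1-1/(2s)$ and let $a$ be the smallest positive root of $a-a^s=t-t^s$. Then $p=t-a=t^s-a^s$, so (3) holds. We have $t^{2s-1}\ge1/e$, $t^s<0.607$, $t^{s-1}<0.694$ and $t-t^s\le1-e^{-1/2}$. Substitution shows that $a<0.3$ for $s=4$, $a<0.32$ for $s=5$, and $a<0.4$ for $s\ge6$.

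Expand the variance of (4) and drop the nonnegative term $s^2a^{2s-1}(1-a)$:

$$\begin{aligned}\operatorname{Var}f_x(X)&\ge\tfrac{s-2}2\,t^{2s-1}+p(1-p)-a^s\{(s-1)t^{s-1}+2sp\}\\&\ge\frac{s-2}{2e}+p(1-p)-(2s-1)a^s.\end{aligned}$$

For $s=4$ we have $1/2<p<0.587$, and the last two terms sum to at least $0.2424-0.0567$. For $s\ge5$ we have $1/2<p<0.607$, and they sum to at least $0.2385-0.0451$. Both numbers exceed $1/(2e)=0.1839\ldots$

*Assertion 3.* Let $\beta_s$ be the supremum of $E(Y_1+\dots+Y_s)_+/\sqrt s$ over i.i.d. variables with mean zero and variance one. These normalized sums are bounded in $L^2$. As $s\to\infty$, every subsequential weak limit is infinitely divisible, with mean zero and variance at most one. Uniform integrability and Lemma 7 give $\limsup\beta_s^2\le1/(2e)$.

Put $g(u)=\sum_j\{F_{\theta_{-j}}(x-\theta_ju)-F_\theta(x)\}$. Then $Eg(X)=0$ and

$$Eg(X)^2=E\Big[\mathbb I_{\{\sum_j\theta_jX_j\le x\}}\sum_jg(X_j)\Big]\le\beta_s\sqrt{s\,Eg(X)^2}.$$

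Thus $\sqrt{v(\theta)}\le\beta_s\sqrt s+1/2$. Together with assertion 2, this proves the claim. ∎

### Proof of Lemma 7

The centred infinitely divisible laws with variance at most $1/2$ form a weakly compact set, on which $EZ_+$ is continuous. Let $Z$ be a maximizer and $b=EZ_+>0$. By scaling, $\operatorname{Var}Z=1/2$. Since $\sqrt{2V}\le1/2+V$, the variable $Z$ also maximizes

$$EZ_+-b\operatorname{Var}Z \tag{8}$$

among all centred infinitely divisible laws with finite variance.

We have $P(Z=0)=0$. Otherwise, adding an independent $N(0,\varepsilon)$ variable would increase $EZ_+$ by order $\sqrt\varepsilon$, at a cost of $b\varepsilon$ in (8).

Let $\mu$ be the law of $Z$ divided by $2b$, and put $p=\mu(-\infty,0)$, $q=\mu(0,\infty)$. Then $\int z_+\,d\mu=\int z_-\,d\mu=1/2$ and $p+q=1/(2b)$. We must prove that $p+q\ge\sqrt e$.

*Step 1: first-order conditions.* Kolmogorov's representation gives a random variable $R$ with

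$$\log Ee^{iuZ}=\tfrac12E\big[(e^{iuR}-1-iuR)/R^2\big].$$

Quotients at $R=0$ are understood as limits. Define the convex function

$$h(r)=\int(z+r)_+\,d\mu-\tfrac12-qr=\int(z+r)_-\,d\mu-\tfrac12+pr.$$

Add $\varepsilon\lambda$ to the Lévy measure and recentre, where $\lambda$ is a finite measure with finite second moment. Conditioning on the number of these jumps, and using $P(Z=0)=0$, shows that (8) has derivative $2b\int(h(r)-r^2/2)\,d\lambda(r)$ at $\varepsilon=0$.

Point masses $\lambda$ give $h(r)\le r^2/2$ for all $r$. If $\lambda$ is the Lévy measure restricted to $\{|r|>\delta\}$, both signs of $\varepsilon$ are allowed. Hence $h(R)=R^2/2$ almost surely. A convex function that touches a smooth majorant is differentiable at that point, so also $h'(R)=R$.

For almost every value $r\ne0$ of $R$, these two equalities say that the interval between $0$ and $-r$ has $\mu$-mass $|r|$, and that $z+r$ has mean $r/2$ on it. Given $R=r$, let $\xi$ have the law of $z+r$ under $\mu$ conditioned on this interval. Put $\xi=0$ if $R=0$. Taking $r=p$ and $r=-q$ in $h(r)\le r^2/2$ gives $p,q\le1$. Therefore

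$$|\xi|\le|R|\le1,\qquad E(\xi\mid R)=R/2.$$

In particular, $Z$ has all exponential moments.

We use the covariance identity for infinitely divisible laws (Houdré et al., 1998),

$$E[Z\chi(Z)]=\tfrac12E\big[(\chi(Z+R)-\chi(Z))/R\big],$$

with $R$ independent of $Z$. Let $\varphi$ be a polynomial or an exponential. By approximation, the identity applies to $\chi(z)=(\varphi(z)-\varphi(0))\mathbb I_{\{z>0\}}$. It becomes

$$2\int_0^\infty z\varphi(z)\,d\mu=E\int_0^\infty\frac{\varphi(z+R)-\varphi(z)}R\,d\mu+E\varphi(\xi). \tag{9}$$

*Step 2: polynomials.* Let $m_k=ER^k$ and $m=m_1$. Replacing $Z$ by $-Z$, assume $m\ge0$. For $n_k=\int_0^\infty z^k\,d\mu$, equation (9) gives

$$2n_2=q+\tfrac m2,\qquad 2n_3=1+qm+E\xi^2,\qquad 2n_4=\tfrac32q+\tfrac94m+qm_2+E\xi^3.$$

Insert these in $\int_0^\infty(z^2-2z+3/4)^2\,d\mu\ge0$. By concavity on $[-1,1]$, $E(\xi^3-4\xi^2)\le m_3/8-m_2$. The resulting inequality and its reflection are

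$$1-q\le\frac{9+8m+m_3}{65-32m+8m_2},\qquad 1-p\le\frac{9-8m-m_3}{65+32m+8m_2}. \tag{10}$$

Suppose $m\le3/5$, and put $B=65+8m_2\ge65+8m^2$. Adding the two inequalities and using $m_3\le1$,

$$2-p-q\le\frac{18B+64m(8m+1)}{B^2-1024m^2}\le\frac{1170+64m+656m^2}{4225}<0.342<2-\sqrt e.$$

It remains to treat $m>3/5$. On $[-1,1]$ we have $9-8r-r^3=(1-r)(9+r+r^2)\le11(1-r)$. So (10) gives

$$p\ge1-\tfrac{11}{87}(1-m). \tag{11}$$

*Step 3: exponentials.* For $t\ge0$ let $M(t)=\int_0^\infty e^{-tz}\,d\mu$ and $\Psi(t)=\log Ee^{-tZ}\ge0$. By (9) and Jensen's inequality,

$$M'\le\Psi'M-\tfrac12Ee^{-tR/2},\qquad \Psi'(t)=\tfrac12E\int_0^te^{-uR}\,du.$$

We compare $M$ with $g(t)=e^{t/2}\{\exp(e^{-t}/2)-1\}$, which satisfies

$$2g'=(1-e^{-t})g-e^{-t/2},\qquad \gamma(t):=e^{t/2}g(t)\le g(0)=\sqrt e-1<0.65.$$

Both $M$ and $g$ vanish at infinity. Integrating the derivative of $(M-g)e^{-\Psi}$ gives

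$$q-(\sqrt e-1)\ge\frac12\int_0^\infty e^{-\Psi(t)-t/2}\,EJ(t,1-R)\,dt, \tag{12}$$

where

$$J(t,d)=\int_0^t\Big[\frac d2e^{ud/2}-\gamma(t)e^{-u}(e^{ud}-1)\Big]du.$$

Let $d\in[0,2]$ and $z=ud/2$. Power series and convexity give

$$e^{2z}-1-2z\le(e^z-1)(e^z-1+z)\le\tfrac d2(e^z-1)(e^u-1+u).$$

Also $\gamma e^{-u}(e^u-1+u)\le0.65(1+e^{-2})<1$. So the integrand of $J$ is at least $d(1/2-\gamma ue^{-u})$.

Next, $(3-t)e^t\le3+2t+t^2/2-t^4/24\le3+3t$, which means that $\int_0^tue^{-u}\,du\le t/3$. Consequently,

$$J(t,d)\ge\tfrac{17}{60}\,t\,d.$$

The function $r\mapsto(e^{-tr}-1+tr)/r^2=\int_0^t(t-u)e^{-ur}du$ is convex. Bounding it by its chord on $[-1,1]$, and using $m>3/5$, gives

$$\Psi(t)\le\tfrac12(\cosh t-1)-\tfrac3{10}(\sinh t-t).$$

Let $T$ have density $te^{-t^2/2}$ on $(0,\infty)$. Then $ET=\sqrt{\pi/2}$, $ET^2=2$, $E\sinh T=\sqrt{\pi e/2}$, and $E\cosh T-1=\sum_{k\ge1}1/(2k-1)!!<1.411$. By Jensen's inequality,

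$$\int_0^\infty te^{-\Psi(t)-t/2}\,dt\ge\exp E\big[T^2/2-T/2-\Psi(T)\big]>e^{-0.09}>0.91.$$

Thus (12) yields $q\ge\sqrt e-1+0.128(1-m)$. Since $11/87<0.127$, adding (11) proves $p+q\ge\sqrt e$. ∎

### Proof of Theorem 8 and Corollary 9

By Proposition 1, as $\alpha\to0$,

$$c_\alpha^2\sim2v_{\mathcal C}(\theta)\log(1/\alpha),\qquad (c_\alpha^*)^2\sim2v(\theta)\log(1/\alpha).$$

The same proposition then gives $\log S_\theta(c_\alpha)\sim\kappa(\theta)\log\alpha$. The statements about $\kappa(\theta)$ follow by dividing the estimates of Proposition 5 by those of Proposition 6. For $s=2$, note that $(1/12)/(4/27)=9/16<\kappa_*$. ∎

### Proof of Theorem 10

*Assertions 1 and 2.* Under the Cauchy law, $G_{\mathcal C}=\sum_jH_{\theta_j}-\mathbb B_{\mathcal C}$, where

$$H_\vartheta(x)=\int\mathbb B_{\mathcal C}\Big(\frac{x-(1-\vartheta)u}\vartheta\Big)\,d\mathcal C(u).$$

For $\vartheta\le1/2$, this averages $\mathbb B_{\mathcal C}$ against a density bounded by $\vartheta$. Hence

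$$\|H_\vartheta\|_\infty\le\vartheta\int_{|z|\le1/\vartheta}|\mathbb B_{\mathcal C}(z)|\,dz+\sup_{|z|>1/\vartheta}|\mathbb B_{\mathcal C}(z)|.$$

Since $\mathcal C(-|z|)\le1/|z|$, both terms have expectation $O(\sqrt\vartheta)$. For $\vartheta>1/2$ use $\|H_\vartheta\|_\infty\le\|\mathbb B\|_\infty$. Thus $E\|H_\vartheta\|_\infty\le C\sqrt\vartheta$ for all $\vartheta$, with an absolute constant $C$.

As $\varepsilon\to0$, dominated convergence gives $\|H_{1-\varepsilon}-\mathbb B_{\mathcal C}\|_\infty\to0$ almost surely. So $c_\alpha\to0$ for $\theta=(1-\varepsilon,\varepsilon)$. Example 3 now gives $\liminf A_\theta(\alpha)\ge1-2^{-K}$ for every $K$, proving assertion 1.

In assertion 2, Markov's inequality gives $c_\alpha=O(\sum_j\sqrt{\theta_j})=o(\sqrt s)$. Propositions 1 and 6 then give $A_\theta(\alpha)\ge\overline\Phi(o(1))$.

*Assertion 3.* We first bound $c_\alpha$ from above. The process $Y_s=\sqrt sH_{1/s}$ has smooth paths vanishing at $\pm\infty$, and

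$$\|G_{\mathcal C}/\sqrt s-Y_s\|_\infty=\|\mathbb B\|_\infty/\sqrt s.$$

Let $\sigma_s^2(x)=\operatorname{Var}Y_s(x)=s\operatorname{Var}g_{1/s,x}$. By (7), it decreases in $|x|$. By Proposition 5, $\sigma_s(0)\to\sigma_*$. Bessel's inequality, applied to the indicator that the sample mean is at most $x$, gives

$$\sigma_s^2(x)\le\mathcal C(x)(1-\mathcal C(x))\le\frac1{\pi\sqrt{1+x^2}}.$$

The last step is $y(1-y/\pi)\le\sin y$ with $y=\operatorname{arccot}|x|$. Differentiating (6),

$$\tau_s^2(x):=\operatorname{Var}Y_s'(x)=\frac{s|\partial_xw|^2}{2\pi^2(1-|w|^2)}=\frac1{2\pi^2(1-1/s)(1+x^2)}.$$

Gaussian regression gives $E[(Y_s')_+\mid Y_s=c]\le(c\sigma_s'/\sigma_s)_++\tau_s/\sqrt{2\pi}$. Rice's formula for the mean number of upcrossings (Azaïs and Wschebor, 2009, Chapter 3) therefore yields

$$P(\sup Y_s>c)\le\overline\Phi\Big(\frac c{\sigma_s(0)}\Big)+\int_{\mathbb R}\frac{\tau_s(x)}{2\pi\sigma_s(x)}\,e^{-c^2/(2\sigma_s^2(x))}\,dx.$$

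Take $c=b\sigma_*$ with $b>1$. The function $\sigma^{-1}e^{-c^2/(2\sigma^2)}$ increases on $(0,c]$, so for large $s$ we may insert the two upper bounds on $\sigma_s$. Put $x=\sinh y$, $a=\pi\sigma_*^2$ and $z=\max(1,a\cosh y)$. The upper limit of the integral is at most

$$\frac1{2\pi\sqrt{\log2}}\int_0^\infty\sqrt z\,e^{-b^2z/2}\,dy\le\frac{e^{-b^2/2}}{2\pi\sqrt{\log2}}\Big(\operatorname{arcosh}\frac1a+\frac2{b^2\sqrt{1-a^2}}\Big).$$

Here we used $dy\le dz/(z\sqrt{1-a^2})$ for $z>1$. For $b\ge1.8$, the right side is below $0.411e^{-b^2/2}$.

Given $\alpha\le0.1$, define $b>0$ by

$$\alpha=\overline\Phi(b)+0.42e^{-b^2/2}.$$

The right side exceeds $0.1$ at $1.8$, so $b>1.8$. The preceding bound is strictly below $\alpha$ and is continuous in $b$. Hence $c_\alpha\le b\sigma_*\sqrt s$ for all large $s$.

Now apply Proposition 4 with $c=b\sigma_*$. Let $T=\log2$, so that $e^t\le1+t/T$ on $[0,T]$. The Bachelier–Lévy formula for the crossing of a line gives

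$$\begin{aligned}\liminf_sA_{\theta^{(s)}}(\alpha)&\ge P\big(W(t)>c(1+t/T)\text{ for some }t\le T\big)\\&=\overline\Phi(2c/\sqrt T)+\tfrac12e^{-2c^2/T}=\overline\Phi(\lambda b)+\tfrac12e^{-\lambda^2b^2/2},\end{aligned}$$

where $\lambda=2\sqrt2/\pi<1$. Since $e^{x^2/2}\overline\Phi(x)$ decreases, this is at least $e^{(1-\lambda^2)b^2/2}\alpha>1.35\alpha$. For $\alpha=0.05$ we have $b<2.22$, and the last displayed expression exceeds $0.09$. ∎
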